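\documentclass[reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{defin}{Definition}
\numberwithin{equation}{section}
\newcommand{\ep}{\varepsilon}
\newcommand{\Os}{O_*}
\newcommand{\bp}{\mathbf p}
\newcommand{\bv}{\mathbf v}

\begin{document}

\title[Total-system stability of an ADHDP design]{Total-system stability of a heuristic dynamic programming design, and a universal adaptive controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Werbos asked in 1998 whether an adaptive critic with low-cost, concurrent learning rules can be a universal adaptive controller for linear plants. We prove that it can. Our controller is a form of Action-Dependent Heuristic Dynamic Programming (ADHDP). It uses no model, takes one gradient step per sample in each network, and adds a vanishing probing signal. Knowing only the numbers of inputs and outputs, it drives every stabilizable and detectable linear plant to rest exponentially. For state feedback with a known bound on the plant's gain and optimal cost, the learning time and the margins for drift and unmodelled dynamics are polynomial in this bound and in the number of inputs. They do not depend on the order of the plant. These results follow from a stability theorem for the coupled system of critic, action network and slowly varying nonlinear plant. That theorem also covers wide perceptrons adapted in all layers, and it bounds the errors of both networks.
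\end{abstract}

\maketitle

\section{Introduction}

Approximate Dynamic Programming (ADP) controls an unknown plant by training two networks. The critic estimates the future cost, and the action network lowers this estimate. In ADHDP the critic receives the control as an input, so no model of the plant is needed (Si \& Wang, 2001). The plant and the networks form one feedback loop, and the central question is whether this total system is stable.

Lyapunov analyses of ADHDP were given for adaptation of the output layers (Liu, Sun, Si, Guo \& Mei, 2012) and of all layers (Sokolov, Kozma, Werbos \& Werbos, 2013). The latter work is our starting point. It treats the weight errors, and its ultimate bound is expressed through assumed bounds on the state and on the weights. It therefore does not show that the plant is stabilized, and it leaves the accuracy of the critic open.

Behind that work lies a problem posed in (Werbos, 1998, Sections 3.1--3.2). Werbos asks for a \emph{universal} controller for linear plants with several inputs and outputs. It may know the dimensions of the input, the output, and perhaps the state. It must send the tracking error to zero exponentially whenever a fixed controller could do so. Its adaptation laws must be concurrent, single-pass and cheap. Werbos expected that an adaptive critic would achieve this, and he identified total-system stability as the difficulty, even for a fully observed deterministic plant.

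Existing designs meet parts of this specification. Universal switching controllers search a dense set of feedback laws (M{\aa}rtensson, 1985; Miller \& Davison, 1989). Designs based on modified least squares require controllability and a known order (Lozano \& Zhao, 1994; Guo, 1996). Linear-like bounds are known over convex sets of controllable plants (Miller \& Shahab, 2018). Explicit transient bounds either grow with the order (Chen \& Hazan, 2021) or rest on spectral assumptions (Hu, Wierman \& Qu, 2022). Adaptive policy iteration needs an initial stabilizing gain (Bradtke, Ydstie \& Barto, 1994), and the difficulty of stabilizing $Q$-learning on linear-quadratic problems is discussed in (Mehta \& Meyn, 2020). Recent nonlinear results use a known plant (Osinenko, 2026), or fit a model to all past data (Ho, Le, Doyle \& Yue, 2021; Li, 2026).

We show that ADHDP follows the optimal controller of a slowly varying nonlinear plant (Theorem~\ref{main}). No signal is assumed bounded, and the weights need not be identifiable. A change of scale then turns any stabilizable linear plant into a slowly varying one that starts from the zero plant. This gives polynomial robustness margins independent of the order (Theorem~\ref{lin}), a solution of Werbos's problem (Theorem~\ref{univ} and Corollary~\ref{track}), and the learning of nonlinear optimal feedback from zero output weights (Theorem~\ref{nonlin}). We know of no earlier adaptive critic with these properties.

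Several ingredients come from elsewhere. Stabilization by slowly raising the discount factor is due to Lamperski (2020) and Perdomo, Umenberger \& Simchowitz (2021). Probing that vanishes with the state goes back to Kreisselmeier \& Smith (1986). We use the fact that the Bellman residual of the optimal critic is quadratic in the policy error, which underlies the Newton interpretation of policy iteration (Hewer, 1971). We also use the idea, known in imitation learning, that a policy needs to be accurate only in the directions excited by input noise (Zhang, Pfrommer, Pan, Matni \& Simchowitz, 2025).

Section 2 describes the design and Section 3 the learning rules. Section 4 proves the main theorem. Section 5 applies it to linear and nonlinear plants, and Section 6 discusses its scope.

\section{Foundations of the ADHDP design}

\subsection{Basic definitions}

The plant is
\begin{equation}\label{plant}
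x(t+1)=f_t(y(t))+d(t),\qquad y(t)=(x(t),u(t)),
\end{equation}
with state $x\in\mathbb R^m$, control $u\in\mathbb R^n$ and disturbance $d$. The controller observes $x(t)$ and the utility $r_t(y(t))$. We use Euclidean norms for vectors and weights, and operator norms for maps. The $C^3$ norm of a function is the largest norm of the function and its first three derivatives on the unit ball.

Fix $\kappa\ge2$ and a finite set $\mathcal P\subset\mathbb R^n$ of \emph{test pulses}, with $0\in\mathcal P$. The test pulses select the manoeuvres to be learned. For linear plants $\mathcal P=\{0\}$ will suffice. Given a map $f$ and a feedback $\pi$, the \emph{response} to $p\in\mathcal P$ is defined by $y_k=0$ for $k<0$, $y_0=(0,p)$, and
\[
x_{k+1}=f(y_k),\qquad y_{k+1}=(x_{k+1},\pi(x_{k+1})),\qquad k\ge0 .
\]
In the next definition $J$ is the optimal action-dependent cost and $\pi$ is the optimal feedback.

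\begin{defin}
A problem $(f,r,J,\pi)$ is $\kappa$-regular if the following hold.
\begin{itemize}
\item[(R1)] $f$, $J$ and $\pi$ vanish at $0$ and have $C^3$ norms at most $\kappa$.
\item[(R2)] Each response satisfies $|y_k|\le\min\{1/2,\kappa e^{-k/\kappa}\}$. Its Jacobians $F_k=\partial_xf(y_k)+\partial_uf(y_k)\partial\pi(x_k)$ satisfy $\|F_{k-1}\cdots F_j\|\le\kappa e^{-(k-j)/\kappa}$ for all $j<k$.
\item[(R3)] Within distance $1/\kappa$ of the responses,
\begin{equation}\label{bellman}
\begin{gathered}
J(y)=r(y)+J\big(f(y),\pi(f(y))\big),\\
\partial_uJ(x,\pi(x))=0,\qquad \partial_u^2J(x,\pi(x))\succeq I/\kappa .
\end{gathered}
\end{equation}
\end{itemize}
\end{defin}

The discount factor will appear in Section 5, as a rescaling of the plant.

\subsection{Probing signal}

Let $\ep>0$ be small and put $h=2\lceil16\kappa\log(1/\ep)\rceil$. A \emph{word} is an element $\omega=(\omega_1,\dots,\omega_h)$ of $(\mathbb R^n)^h$. A \emph{base word} has one entry in $\mathcal P$ and all other entries zero. An \emph{admissible word} is a base word plus $\ep(a+a')$, where each of $a,a'$ is zero or a signed coordinate vector of $\mathbb R^{nh}$.

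List the admissible words, with the zero word last, and follow each by $h$ zeros. The probing signal $p(t)$, $t\in\mathbb Z$, repeats this list periodically, starting at $t=0$. Its period is
\[
q\le2h^2|\mathcal P|(2nh+1)^2 .
\]
For any signal, boldface denotes the window of its last $h$ values, so that $\bp(t)=(p(t-h+1),\dots,p(t))$. The windows $\bp(t)$ in one period are exactly the admissible words.

Given a word $\omega$, run $x_{k+1}=f(x_k,\pi(x_k)+\omega_k)$ from $x_1=0$ and put
\[
X(\omega)=x_h,\qquad Y(\omega)=(x_h,\pi(x_h)+\omega_h).
\]
Let $\Omega$ be the union of the closed balls of radius $3\ep$ about the base words. The \emph{explored set} $Y(\Omega)$ has dimension at most $nh$, whatever the value of $m$.

\subsection{Action and critic networks}

The action network $\hat\pi(x,w_a)$ generates the control through
\[
\hat u(t)=\hat\pi(x(t),w_a(t)),\qquad u(t)=\hat u(t)+p(t).
\]
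We write $y^0(t)=(x(t),\hat u(t))$. The critic is a function $\hat J(y,w_c)$.

We have two architectures in mind. The first is the pair $\hat J=y^TWy$, $\hat\pi=Kx$, with the Frobenius norm on the weights. The second is a pair of perceptrons with one hidden layer of hyperbolic tangents, in which all weights are adapted. Hidden weights are then measured from their initial values.

\section{Gradient-descent learning rules}

\subsection{Adaptation of the critic}

The prediction error is
\[
e_c(t)=r_t(y(t))+\hat J(y^0(t+1),w_c(t))-\hat J(y(t),w_c(t)).
\]
Let $\Pi$ be the projection onto the ball of radius $\kappa$. The update is
\begin{equation}\label{critic}
w_c(t+1)=\Pi\big[w_c(t)-l_c\,e_c(t)\,\partial_{w}e_c(t)\big],\qquad l_c=1/(9\kappa^2).
\end{equation}
Unlike in (Sokolov et al., 2013), both occurrences of $\hat J$ are differentiated. This is the Galerkin or residual-gradient rule (Baird, 1995; Werbos, 1998).

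\subsection{Adaptation of the action network}

The action network descends $\hat J$ by backpropagation through the critic, with a small leakage (Ioannou \& Kokotovi\'c, 1984):
\begin{equation}\label{actor}
\begin{gathered}
w_a(t+1)=w_a(t)-l_a\big[a(t)+\sigma w_a(t)\big],\qquad l_a=\ep^6,\quad\sigma=\ep^{7/2},\\
a(t)=\partial_w\hat\pi(x(t),w_a(t))^T\,\partial_u\hat J(y^0(t),w_c(t)).
\end{gathered}
\end{equation}
Both updates are made at every step, and no data are stored. For either architecture, a step costs a bounded number of operations per weight.

\section{Stability analysis of the total system}

\subsection{Assumptions and notation}

\begin{assumption}\label{A1}
The problems $(f_t,r_t,J_t,\pi_t)$ are $\kappa$-regular. On the unit ball, each of the four functions changes by at most $\ep^{14}$ from $t$ to $t+1$. Moreover, $|d(t)|\le\ep^{14}$.
\end{assumption}

\begin{assumption}\label{A2}
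There are a vector function $\phi_c(y)$ and a matrix function $\phi_a(x)$, with $C^3$ norms at most $\kappa$, such that:
\begin{itemize}
\item[(a)] For inputs in the unit ball and $|w|\le5\kappa$, the differences $\hat J(y,w)-\langle\phi_c(y),w\rangle$ and $\hat\pi(x,w)-\phi_a(x)w$ and their first derivatives have norm at most $\ep^4$.
\item[(b)] For each $t$ there are ideal weights $|w_c^*|,|w_a^*|\le\kappa$ for which $\langle\phi_c,w_c^*\rangle$ and $\phi_aw_a^*$ are within $\ep^4$ of $J_t$ and $\pi_t$ on the explored set of problem $t$.
\end{itemize}
\end{assumption}

Section 5 verifies Assumption~\ref{A2} for both architectures.

Put $N=\kappa n|\mathcal P|$. The letter $c$ denotes absolute constants, which may change from line to line. We write $\Os(a)$ for a quantity of norm at most $(Nh)^ca$. For example, $q=\Os(1)$. Throughout this section
\begin{equation}\label{small}
\ep\le N^{-c_0},
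\end{equation}
where the absolute constant $c_0$ is so large that each of the finitely many quantities $\Os(\ep^{1/15})$ arising below is at most $1/2$.

\subsection{Preliminaries}

We prove five lemmas. The first extends bounds from the admissible words to all of $\Omega$.

\begin{lemma}\label{L1}
Let $\psi$ be a $C^3$ map on $\Omega$ with third derivative bounded by $L$. If $|\psi|\le\eta$ on the admissible words, then $|\psi|+\ep\|\partial\psi\|=\Os(\eta+L\ep^3)$ on $\Omega$.
\end{lemma}

\begin{proof}
Fix a base word $\omega$. Let $Q(a)$ be the quadratic Taylor polynomial of $\psi(\omega+\ep a)$ at $a=0$. For $|a|\le3$, the remainder and its derivative are $O(L\ep^3)$. The coefficients of $Q$ are read off from $Q(0)$, $Q(e_i)-Q(-e_i)$ and $Q(e_i+e_j)-Q(e_i)-Q(e_j)+Q(0)$. Hence each coefficient is $O(\eta+L\ep^3)$, and there are $\Os(1)$ of them.
\end{proof}

The second lemma says that the optimal loop remembers only its last $h$ inputs.

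\begin{lemma}\label{L2}
Consider a $\kappa$-regular problem and let $0\le\theta\le\ep$.
\begin{itemize}
\item[(a)] On $\Omega$, the derivatives of $X$ and $Y$ up to order three are $\Os(1)$. If a second $\kappa$-regular problem has $f$ and $\pi$ within $\theta$ of the first, then its map $X$ differs by $\Os(\theta)$.
\item[(b)] Let $t_0$ be a multiple of $q$, let $t\ge t_0$ and let $|x(t_0-h)|\le\ep$. Suppose that for $t_0-h\le\tau<t$,
\[
\big|x(\tau+1)-f\big(x(\tau),\pi(x(\tau))+p(\tau)+v(\tau)\big)\big|\le\theta,\qquad|v(\tau)|\le\ep^{3/2}.
\]
Then $x(t)$ is within $\Os(\ep)$ of the response to the latest nonzero test pulse since $t_0$, or of $0$ if there was none. Moreover,
\[
x(t)=X(\bp(t)+\bv(t))+\Os(\theta+\ep^4).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\bar p(t)$ be a sequence in $\mathcal P$ whose nonzero terms are more than $h$ steps apart. Let $\bar x(t)$ be the response to the latest nonzero term, and $0$ before the first. It obeys the optimal loop driven by $\bar p$, except for jumps of size at most $\kappa e^{-h/\kappa}\le\ep^4$ at the pulse times.

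Let $\Phi(k,j)$ be the product of the Jacobians along $\bar x$ from time $j$ to time $k$. Split this product at the pulse times. Since $h\ge2\kappa\log\kappa$, (R2) gives $\|\Phi(k,j)\|\le\kappa^2e^{-(k-j)/2\kappa}$. The norms
\[
|z|_t=\sup_{k\ge t}e^{(k-t)/2\kappa}|\Phi(k,t)z|
\]
therefore lie between $|z|$ and $\kappa^2|z|$, and in them each Jacobian contracts by $e^{-1/2\kappa}$. By (R1), the map $x\mapsto f(x,\pi(x)+\bar p(t)+v')$ contracts by $e^{-1/4\kappa}$ as long as $|x-\bar x(t)|$ and $|v'|$ are at most $\kappa^{-c}$.

Call a trajectory \emph{tame} if it starts within $\Os(\ep)$ of $\bar x$ and its extra inputs $v'$ and disturbances are $\Os(\ep)$. By contraction, a tame trajectory stays within $\Os(\ep)$ of $\bar x$. Two tame trajectories with equal inputs and with disturbances $\Os(\theta)$ satisfy
\begin{equation}\label{contract}
|x(t)-x'(t)|=\Os\big(e^{-(t-\tau)/4\kappa}|x(\tau)-x'(\tau)|+\theta\big),\qquad\tau\le t .
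\end{equation}

The trajectories defining $X$ on $\Omega$ are tame. Each of their derivatives in $\omega$ obeys a contracting linear recursion, forced by a polynomial in the lower derivatives. This proves the first claim of (a). The second follows from \eqref{contract}, by treating the change of problem as a disturbance.

In (b), let $\bar p$ consist of the test pulses from $t_0$ on. Then $x$ is tame. Put $\tau=t-h+1$, and let $x'$ be the undisturbed trajectory with the same inputs and $x'(\tau)=0$. Thus $x'(t)=X(\bp(t)+\bv(t))$. If $\bar p$ vanishes on $[\tau-h/2,\tau)$, then $|\bar x(\tau)|\le\ep$, and $x'$ is tame. Otherwise $\bar p$ vanishes on $[\tau,\tau+h/2]$. Then both $x'$ and $\bar x$ are $\Os(\ep)$ at time $\tau+h/2$, and $x'$ is tame from that time on. In either case \eqref{contract} and $e^{-h/8\kappa}\le\ep^4$ give the claim.
\end{proof}

Divide time into \emph{epochs} of $\lceil\ep^{-10}\rceil$ periods. Fix an epoch with first instant $t_0$. Let $(f,r,J,\pi)$, $X$, $Y$, $w_c^*$ and $w_a^*$ refer to the problem at $t_0$. During the epoch and the preceding $h$ steps, the actual problem differs from this one by $\Os(\ep^4)$. Define
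\[
v(t)=\hat u(t)-\pi(x(t)),\qquad
D(w)=\max_{\omega\text{ admissible}}\big|\phi_a(X(\omega))w-\pi(X(\omega))\big| .
\]
The actual loop is the optimal loop driven by $p+v$. The errors of the action network thus enter through the same channel as the probing signal.

Let $w_j$ be the value of $w_a$ at the start of period $j=0,1,\dots$ of the epoch. Period $j$ is \emph{good} if $|w_j|\le4\kappa$ and $D(w_j)\le\ep^{8/5}$. The epoch \emph{starts well} if
\begin{equation}\label{start}
\begin{gathered}
|w_0|\le\kappa+1,\qquad D(w_0)\le\ep^{5/3},\qquad|x(t_0-h)|\le\ep,\\
|y(t)|\le1\ \text{ and }\ |v(t)|\le\ep^{3/2}\quad\text{for }t_0-h\le t<t_0 .
\end{gathered}
\end{equation}
In Lemmas~\ref{L3}--\ref{L5} we suppose that Assumptions~\ref{A1} and \ref{A2} hold, that $|w_c(t_0)|\le\kappa$, that the epoch starts well, and that periods $0,\dots,j$ are good.

\begin{lemma}\label{L3}
In period $j$, and at the instant following it, we have $|y(t)|,|y^0(t)|\le1$, $|v(t)|\le\ep^{3/2}/2$ and $w_a(t)=w_j+\Os(\ep^6)$. Moreover,
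\begin{align}
y(t)&=Y(\bp(t)+\bv(t))+\Os(\ep^4),\label{yrep}\\
v(t)&=\phi_a\big(X(\bp(t))\big)(w_j-w_a^*)+\Os(\ep^2).\label{vrep}
\end{align}
Equation \eqref{yrep} also holds for $y^0(t)$, with the last entry of $\bp(t)$ set to zero.
\end{lemma}

\begin{proof}
We use induction on $t$, from $t_0$. While the claims hold, $a(t)=\Os(1)$, so $w_a$ moves by $\Os(\ep^6)$ within a period. In particular $|w_a|\le5\kappa$. The past values of $v$ are at most $\ep^{3/2}$, and $\sqrt h\,\ep^{3/2}\le\ep$, so the windows involved lie in $\Omega$. Lemma~\ref{L2}(b) gives $x(t)=X(\bp(t)+\bv(t))+\Os(\ep^4)$. Note that $X$ does not depend on the last entry of its argument.

Apply Lemma~\ref{L1} to $\psi(\omega)=\phi_a(X(\omega))w_j-\pi(X(\omega))$. It gives $\psi=\Os(\ep^{8/5})$ and $\partial\psi=\Os(\ep^{3/5})$ on $\Omega$. Hence
\[
v(t)=\psi(\bp(t)+\bv(t))+\Os(\ep^4)=\psi(\bp(t))+\Os(\ep^2).
\]
This proves $|v(t)|\le\ep^{3/2}/2$ and, with Assumption~\ref{A2}(b), \eqref{vrep}. Equation \eqref{yrep} and its version for $y^0$ follow. By Lemma~\ref{L2}(b), both $y(t)$ and $y^0(t)$ are within $\Os(\ep)$ of a point of a response. So they lie in the unit ball, and (R3) applies to them.
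\end{proof}

Let $\eta_i$ be the sum of $|e_c(t)|$ over period $i$.

\begin{lemma}\label{L4}
Over any $k$ consecutive periods among $0,\dots,j$,
\begin{equation}\label{energy}
\sum\eta_i^2=\Os(1+k\ep^6).
\end{equation}
For $t$ in period $j$,
\begin{align}
\hat J(y(t),w_c(t))-\hat J(0,w_c(t))&=J(y(t))+\Os(\eta_j+\ep^3),\label{value}\\
\partial_u\hat J(y^0(t),w_c(t))&=\partial_uJ(y^0(t))+\Os(\eta_j/\ep+\ep^2).\label{slope}
\end{align}
\end{lemma}

\begin{proof}
Since $\partial_uJ(x,\pi(x))=0$, the residual of the optimal critic is of second order in $v$:
\begin{equation}\label{residual}
r_t(y(t))+J(y^0(t+1))-J(y(t))=\Os\big(|v(t+1)|^2+\ep^4\big)=\Os(\ep^3).
\end{equation}
By Lemma~\ref{L3}, both arguments are within $\Os(\ep^4)$ of the explored set. Assumption~\ref{A2} therefore gives
\[
\langle\partial_we_c(t),w_c(t)-w_c^*\rangle=e_c(t)+\Os(\ep^3),\qquad|\partial_we_c(t)|\le3\kappa .
\]
The projection does not increase the distance to $w_c^*$. So \eqref{critic} yields
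\[
|w_c(t+1)-w_c^*|^2\le|w_c(t)-w_c^*|^2-\tfrac12l_ce_c(t)^2+\Os(\ep^6).
\]
Summation and the Cauchy--Schwarz inequality prove \eqref{energy}.

Let $w$ be the value of $w_c$ at the start of period $j$. Within the period, $w_c(t)=w+\Os(\eta_j)$. Put
\[
\tilde J=\langle\phi_c,w\rangle-J,\qquad\psi=\tilde J\circ Y-\tilde J(0),\qquad g=\sup_\Omega\|\partial\psi\| .
\]
Each admissible word $\omega$ equals $\bp(t)$ at a time $t$ that is followed, within the period, by $h$ steps without probing. On these steps $y^0=y$. Subtracting \eqref{residual} from $e_c$ and summing over them, we obtain
\[
\tilde J(y(t))-\tilde J(y(t+h))=\Os(\eta_j+\ep^3).
\]
Now use \eqref{yrep}, together with $\bp(t+h)=0$, $Y(0)=0$ and $\bv=\Os(\ep^{3/2})$. This gives $\psi(\omega)=\Os(\eta_j+\ep^3+g\ep^{3/2})$. By Lemma~\ref{L1},
\[
\sup_\Omega|\psi|+\ep g=\Os(\eta_j+\ep^3+g\ep^{3/2}).
\]
By \eqref{small}, the last term on the right is at most $\ep g/2$ and can be absorbed on the left. This proves \eqref{value}. It also proves \eqref{slope}, because $\partial_u\tilde J(Y(\omega))$ is the derivative of $\psi$ in the entry $\omega_h$.
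\end{proof}

For the action network, define the $q$-periodic matrices
\[
\Psi_t=\phi_a\big(X(\bp(t))\big),\qquad H_t=\partial_u^2J\big(X(\bp(t)),\pi(X(\bp(t)))\big).
\]
Let $G$ be the average of $\Psi_t^TH_t\Psi_t$ over a period, and put
\[
\Lambda=G+\sigma I,\qquad|w|_\Lambda^2=\langle w,\Lambda w\rangle,\qquad w^\circ=\Lambda^{-1}Gw_a^* .
\]
Then $|w^\circ|\le\kappa$ and $|w^\circ-w_a^*|_\Lambda\le\kappa\ep^{7/4}$. Since $I/\kappa\preceq H_t\preceq\kappa I$, we have for $|w|\le5\kappa$
\begin{equation}\label{equiv}
D(w)=\Os\big(|w-w^\circ|_\Lambda+\ep^{7/4}\big),\qquad|w-w^\circ|_\Lambda=\Os\big(D(w)+\ep^{7/4}\big).
\end{equation}

\begin{lemma}\label{L5}
We have $w_{j+1}-w^\circ=(I-l_aq\Lambda)^{j+1}(w_0-w^\circ)+\Lambda^{-1/2}\zeta$, with $\zeta=\Os(\ep^2)$.
\end{lemma}

\begin{proof}
Let $t$ lie in period $i\le j$. By \eqref{slope}, \eqref{vrep} and Taylor's formula,
\begin{equation}\label{factor1}
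\partial_u\hat J(y^0(t),w_c(t))=H_t\Psi_t(w_i-w_a^*)+\Os(\eta_i/\ep+\ep^2).
\end{equation}
The first term on the right is $\Os(\ep^{3/2})$.

Fix a weight vector $e$, and note that $|e|\le\ep^{-7/4}|e|_\Lambda$. The map $\omega\mapsto\phi_a(X(\omega))e$ is $\Os(|e|_\Lambda)$ on the admissible words, and its third derivative is $\Os(|e|)$. By Lemma~\ref{L1}, its first derivative is $\Os(|e|_\Lambda/\ep)$. With \eqref{yrep}, this gives
\begin{equation}\label{factor2}
\partial_w\hat\pi(x(t),w_a(t))\,e=\Psi_te+\Os(\ep^{1/2}|e|_\Lambda).
\end{equation}
The inner product of \eqref{factor1} and \eqref{factor2} is
\[
\langle e,a(t)\rangle=\langle e,\Psi_t^TH_t\Psi_t(w_i-w_a^*)\rangle+\Os\big((\eta_i/\ep+\ep^2)|e|_\Lambda\big).
\]
Since $e$ is arbitrary, summing \eqref{actor} over the period yields
\[
w_{i+1}-w^\circ=(I-l_aq\Lambda)(w_i-w^\circ)+l_aq\Lambda^{1/2}\rho_i,\qquad\rho_i=\Os(\eta_i/\ep+\ep^2).
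\]
The stated formula thus holds with $\zeta=\sum_{k=0}^jl_aq\Lambda(I-l_aq\Lambda)^k\rho_{j-k}$.

Consider an eigenspace of $l_aq\Lambda$, with eigenvalue $\nu=\Os(\ep^6)$. By Jensen's inequality, the component of $\zeta$ in it has squared norm at most $\sum_k\nu(1-\nu)^k|\rho_{j-k}|^2$. By \eqref{energy}, any $k$ consecutive terms $|\rho_i|^2$ sum to $\Os(\ep^{-2}+k\ep^4)$. Summation by parts then bounds the squared norm by $\Os(\nu\ep^{-2}+\ep^4)=\Os(\ep^4)$. Finally, $G$ has rank at most $nq$, so there are at most $nq+1$ eigenspaces.
\end{proof}

\subsection{Stability of the plant and the two networks}

\begin{theorem}[\textbf{Main Theorem}]\label{main}
Let Assumptions~\ref{A1} and \ref{A2} and condition \eqref{small} hold, and let the networks be adapted by \eqref{critic} and \eqref{actor}. Suppose that $|x(0)|\le\ep^{14}$, that $|w_c(0)|,|w_a(0)|\le\kappa$, and that $\hat\pi(\cdot,w_a(0))$ is within $\ep^2$ of $\pi_0$ on the unit ball. Then for all $t\ge0$,
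\[
|y(t)|\le1,\qquad|w_c(t)|\le\kappa,\qquad|w_a(t)|\le5\kappa,\qquad|\hat u(t)-\pi_t(x(t))|\le\ep^{3/2}.
\]
Over every interval of at least $\ep^{-6}$ steps, the mean of
\[
\big|\hat J(y(t),w_c(t))-\hat J(0,w_c(t))-J_t(y(t))\big|
\]
is at most $\ep^{5/2}$.
\end{theorem}

\begin{proof}
For $-h\le t<0$, set all signals to zero and use the problem of time $0$. Regard $x(0)$ as a disturbance. Then the first epoch starts well.

Consider any epoch that starts well. Its period $0$ is good. If periods $0,\dots,j$ are good, then Lemma~\ref{L5}, \eqref{start} and \eqref{equiv} give
\begin{gather*}
|w_{j+1}|\le|w^\circ|+|w_0-w^\circ|+\Os(\ep^{1/4})\le3\kappa+2\le4\kappa,\\
|w_{j+1}-w^\circ|_\Lambda\le|w_0-w^\circ|_\Lambda+\Os(\ep^2)=\Os(\ep^{5/3}).
\end{gather*}
So $D(w_{j+1})\le\ep^{8/5}$. By induction, every period of the epoch is good.

At the end of the epoch, the matrix power in Lemma~\ref{L5} has norm at most $\exp(-l_a\sigma\ep^{-10})=\exp(-\ep^{-1/2})$. The final weights $w$ therefore satisfy $|w|\le\kappa+1$ and $D(w)=\Os(\ep^{7/4})$. By Lemma~\ref{L2}(a), passing to the problem of the next epoch changes $D$ and $v$ by $\Os(\ep^4)$. Also, $h$ steps before the next epoch we have $\bp=0$, so $x=\Os(\ep^{3/2})$ by \eqref{yrep}. Together with Lemma~\ref{L3}, this shows that the next epoch starts well.

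Hence all periods are good, and Lemma~\ref{L3} gives the pointwise bounds. By \eqref{energy} and the Cauchy--Schwarz inequality, the mean of $\eta_j$ over an interval of at least $\ep^{-6}$ steps is $\Os(\ep^3)$. The last claim now follows from \eqref{value}.
\end{proof}

\subsection{Interpretation of the result}

The smallest probing pulses have size $\ep$, and the corresponding costs are of order $\ep^2$. Both error bounds are small relative to these scales. The matrix $G$ may be singular, so persistency of excitation in weight space is not needed. Neither $m$ nor the number of weights enters \eqref{small}.

The theorem is causal: its bounds at time $t$ require the bound on $d$ only before $t$. We will use this to treat disturbances that depend on the state.

The theorem requires a nearly optimal action network at time $0$. The next section meets this requirement without knowledge of the plant.

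\section{Control without an initial stabilizing policy}

\subsection{The linear problem}

Let $x(t+1)=\Theta_ty(t)+d(t)$, with $\Theta_t=[A_t\ B_t]$ and $r=|y|^2$. For $\gamma\ge2$, let $\mathcal S(\gamma)$ be the set of $\Theta$ such that $\|\Theta\|\le\gamma$ and, from every $x(0)$, some control sequence achieves $\sum_t|y(t)|^2\le\gamma|x(0)|^2$. These sets are in general not convex, and their union is the set of all stabilizable plants.

For $\Theta\in\mathcal S(\gamma)$, linear-quadratic theory gives a cost matrix $I\preceq P\preceq\gamma I$ with
\[
K^*=-(I+B^TPB)^{-1}B^TPA,\quad F=A+BK^*,\quad P=I+K^{*T}K^*+F^TPF .
\]
Moreover, $P\preceq P'$ for every \emph{supersolution} $P'$. This means that $P'\succeq0$ and $P'\succeq I+K^TK+(A+BK)^TP'(A+BK)$ for some $K$.

\begin{lemma}\label{L6}
If $\Theta\in\mathcal S(\gamma)$ and $\beta^2\le1+1/(2\gamma)$, then $\beta\Theta\in\mathcal S(2\gamma)$. On $\mathcal S(2\gamma)$, the maps $\Theta\mapsto P$ and $\Theta\mapsto K^*$ are Lipschitz with constant $\gamma^c$.
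\end{lemma}

\begin{proof}
We have $F^TPF\preceq(1-1/\gamma)P$. So $I+K^{*T}K^*+2\beta^2F^TPF\preceq2P$, and $2P$ is a supersolution for $\beta\Theta$.

For the second claim, replace $\Theta$ by $\Theta'$ and keep $K^*$. Then $F^TPF$ changes by at most $\delta=\gamma^c\|\Theta'-\Theta\|$. If $\delta\le1/2$, then $P/(1-\delta)$ is a supersolution for $\Theta'$. By symmetry, the two cost matrices differ by at most $4\gamma\delta$. This bound is trivial for $\delta>1/2$. The formula for $K^*$ completes the proof.
\end{proof}

Let $M$ be a large integer, $\mu=1/M$, $\lambda=1/(1+\mu)$ and $b\ge0$. Choose $s(0)>0$ with $s(0)\ge\max\{b,M|x(0)|\}$, and define a \emph{scale} by
\begin{equation}\label{scale}
s(t+1)=\max\Big\{b,\ \frac{s(t)}{\min\{\mu(t+1),\,1+\mu\}}\Big\}.
\end{equation}
Thus $s(t)=s(0)M^t/t!$ for $t\le M$. Afterwards $s$ decays at rate $\lambda$ until it reaches $b$. Consequently
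\begin{equation}\label{envelope}
\lambda^{-t}s(t)\text{ is nondecreasing},\qquad s(t)\le\max\{b,\ e^{M+1}\lambda^ts(0)\}.
\end{equation}

We apply the design to the scaled signals $y/s$, with $\mathcal P=\{0\}$, $\hat J=y^TWy$, $\hat\pi=Kx$ and zero initial weights. In the original units $u=Kx+sp$, and the prediction error is $s(t)^{-2}$ times
\[
r(y(t))+\alpha(t)\hat J(y^0(t+1))-\hat J(y(t)),\qquad\alpha(t)=s(t)^2/s(t+1)^2 .
\]
This is ADHDP with normalized steps and a discount factor that rises from nearly $0$ to about $1$.

\begin{theorem}\label{lin}
There are parameters $\kappa$, $\ep$ and $M\le(n\gamma)^c$, depending only on $n$ and $\gamma$, such that the following hold for every $m$ and all $\Theta_t\in\mathcal S(\gamma)$.
\begin{itemize}
\item[(a)] Let $\|\Theta_{t+1}-\Theta_t\|\le\mu$ and $|d(t)|\le\mu s(t)$. Then the weights are bounded and $|y(t)|\le s(t)$. For $t\ge M$,
\[
|(K(t)-K_t^*)x(t)|\le2\ep^{3/2}s(t).
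\]
In particular, if $|d(t)|\le\max\{\bar d,\mu|y(t)|\}$ and $b=M\bar d$, then $y$ is ultimately bounded by $M\bar d$. It decays exponentially if $\bar d=0$.
\item[(b)] Let $b=0$ and $s(0)=M|x(0)|$. Whenever the computed control would give $|y(t)|>s(t)$, restart the controller with $s(t)=M|x(t)|$. (It is idle while $s=0$.) Then for arbitrary disturbances,
\[
|y(t)|\le\max_{0\le\tau\le t}\Gamma^{2+k(\tau,t)}\lambda^{t-\tau}|d(\tau-1)| .
\]
Here $\Gamma=e^{2M}$, $d(-1)=x(0)$, and $k(\tau,t)$ counts the times $i\in[\tau,t)$ with $\|\Theta_{i+1}-\Theta_i\|>\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) The scaled plant is $\beta(t)\Theta_t$, with $\beta(t)=s(t)/s(t+1)$. The factor $\beta$ starts at $\mu$, changes by at most $\mu$ per step, and never exceeds $1+\mu$. By Lemma~\ref{L6}, the scaled plant stays in $\mathcal S(2\gamma)$.

For a plant $\Theta$ in that class, $J=y^TW^*y$ with $W^*=I+\Theta^TP\Theta$. Also $\|K^*\|_F^2\le2n\gamma$ and $\|F^k\|^2\le2\gamma(1-1/2\gamma)^k$. So the problem is $\kappa$-regular for $\kappa\ge\gamma^c$.

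The networks are linear in their weights, so Assumption~\ref{A2}(a) holds. The explored set lies in a subspace of dimension at most $nh$. Let $w_c^*$ be the compression of $W^*$ to this subspace, and let $w_a^*=K^*$. These weights are exact on the explored set, and $|w_c^*|\le\sqrt{nh}\,\gamma^c$. With $\ep=(n\kappa)^{-c_0}$ we have $h\le34c_0\kappa\log(n\kappa)$. Hence Assumption~\ref{A2}(b) holds when $\kappa$ is a sufficiently high power of $n\gamma$.

By Lemma~\ref{L6}, the drift of the scaled problem is at most $\gamma^c\mu$. The same bound holds for its initial optimal gain, its disturbance and its initial state. Take for $M$ a power of $n\lceil\gamma\rceil$ so high that $\gamma^c\mu\le\ep^{14}$. Theorem~\ref{main} then applies. For $t\ge M$ we have $|\beta-1|\le\mu$, so the scaled optimal gain is within $\ep^{14}$ of $K^*_t$. The particular case follows by causality and \eqref{envelope}.

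(b) Let $E(t)=\max_{0\le\tau\le t}\Gamma^{k(\tau,t)}\lambda^{t-\tau}|d(\tau-1)|$, and let $0=t_0<t_1<\cdots$ be the starting times. We claim that $s(t_i)\le\Gamma E(t_i)$. This is clear for $i=0$.

By (a), a restart at $t=t_{i+1}$ has one of two causes. Either some $\tau\in[t_i,t)$ has $|d(\tau)|>\mu s(\tau)$, or $k(t_i,t)\ge1$. In the first case \eqref{envelope} gives $s(t-1)\le Me^{M+1}E(t)$. In the second case the same bound follows from the induction hypothesis and $E(t)\ge\Gamma\lambda^{t-t_i}E(t_i)$. Therefore
\[
s(t)=M|x(t)|\le M\big(\gamma Me^{M+1}+1\big)E(t)\le\Gamma E(t).
\]
Finally, for $t_i\le t<t_{i+1}$ we have $|y(t)|\le s(t)\le e^{M+1}\lambda^{t-t_i}s(t_i)\le\Gamma^2E(t)$.
\end{proof}

The dependence on $n$ cannot be removed from the transient or from the drift margin. The first of the following claims is of the type proved in (Chen \& Hazan, 2021), and our proof adapts their construction.

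\begin{proposition}\label{lower}
Let $k\ge1$, $m=n\ge3k+3$, $|x(0)|=1$ and $d=0$. For every deterministic controller there is a fixed plant in $\mathcal S(5)$ with $|x(k)|\ge2^k$. There are also $\Theta_t\in\mathcal S(5)$ with $\|\Theta_{t+1}-\Theta_t\|\le2/k$ and $|x(t)|\ge2^t$ for all $t$.
\end{proposition}

\begin{proof}
Take $B=I$ and $g_0=x(0)$. Once $u(t)$ is known, choose a unit vector $g_{t+1}$ orthogonal to $u(t)$, to the last $k$ states, and to the last $2k+1$ vectors $g_\tau$. For the two claims put, respectively,
\[
A=2\sum_{0\le\tau<k}g_{\tau+1}g_\tau^T,\qquad
A_t=2\sum_{\tau\ge0}\Big(1-\frac{|\tau-t|}{k}\Big)_+g_{\tau+1}g_\tau^T .
\]
The terms with $\tau>t$ annihilate $x(t)$, so the construction is consistent. The matrices have norm at most $2$, so deadbeat control shows that the plants lie in $\mathcal S(5)$. Also $\|A_{t+1}-A_t\|\le2/k$. Finally, $\langle g_{t+1},x(t+1)\rangle=2\langle g_t,x(t)\rangle$, for $t<k$ in the first case and for all $t$ in the second.
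\end{proof}

\subsection{The universal controller}

Now let
\begin{equation}\label{io}
\xi(t+1)=A\xi(t)+Bu(t),\qquad z(t)=C\xi(t),
\end{equation}
where only $z$ is measured and the dimension of $\xi$ is unknown. The plant belongs to $\mathcal O(\gamma)$, $\gamma\ge2$, if there are $K_0$ and $L_0$ such that $A,B,C,K_0,L_0$ have norms at most $\gamma$ and
\[
\|(A+BK_0)^k\|,\ \|(A-L_0C)^k\|\le\gamma(1-1/\gamma)^k\qquad(k\ge0).
\]
These classes increase with $\gamma$. Their union is the set of all stabilizable and detectable plants.

Let $x(t)$ consist of the pairs $(z,u)(t-k)$, $1\le k\le\ell$. Pairs from before the start of the controller are replaced by zero.

\begin{lemma}\label{L7}
There are absolute positive integers $c_1,c_2$ with the following property. Let $\gamma\ge2$ be an integer and $\ell=(n\gamma)^{c_2}$. Apply to $x$ the controller of Theorem~\ref{lin}(a) for the class $\mathcal S(\ell\gamma^{c_1})$, with $b=0$. If the plant is in $\mathcal O(\gamma)$ and $s(0)\ge2\gamma^2M|\xi(0)|$, then $|y(t)|\le s(t)$ for all $t$.
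\end{lemma}

\begin{proof}
Put $A_o=A-L_0C$ and $g=Bu+L_0z$. Then
\begin{equation}\label{observer}
\xi(t)=A_o^t\xi(0)+\sum_{k=1}^tA_o^{k-1}g(t-k).
\end{equation}
Let $\Theta$ be the system that shifts $x$ and inserts $u(t)$ together with the predicted output $C\sum_{k=1}^{\ell}A_o^{k-1}g(t-k)$. Clearly $\|\Theta\|\le\gamma^c$.

We first bound the optimal cost of $\Theta$. Start this system from any $x(0)$, and extend its past by zeros. Put $\hat\xi(t)=\sum_{k\ge1}A_o^{k-1}g(t-k)$ and apply $u=K_0\hat\xi$. With $\delta(t)=C\sum_{k>\ell}A_o^{k-1}g(t-k)$, we get
\[
z=C\hat\xi-\delta,\qquad\hat\xi(t+1)=(A+BK_0)\hat\xi(t)-L_0\delta(t).
\]
On any finite horizon, Young's inequality gives
\[
\|(z,u)\|_2\le\gamma^c\big(|x(0)|+\|\delta\|_2\big),\qquad
\|\delta\|_2\le\gamma^ce^{-\ell/\gamma}\big(|x(0)|+\|(z,u)\|_2\big).
\]
For large $c_2$ it follows that $\|(z,u)\|_2\le\gamma^c|x(0)|$. Each sample enters the cost at most $\ell+1$ times. So $\Theta\in\mathcal S(\ell\gamma^{c_1})$, with $c_1$ independent of $c_2$.

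By \eqref{observer}, the true signals obey $x(t+1)=\Theta y(t)+d(t)$, where
\[
|d(t)|\le\gamma^2\lambda^t|\xi(0)|+\gamma^ce^{-\ell/2\gamma}\max_{\tau\le t}\lambda^{t-\tau}|y(\tau)| .
\]
Here we used $(1-1/\gamma)/\lambda\le1-1/2\gamma$. Since $M$ is polynomial in $n\ell\gamma$, a large $c_2$ makes $\gamma^ce^{-\ell/2\gamma}\le\mu/2$. Then \eqref{envelope} gives $|d(t)|\le\mu s(t)$ as long as $|y|\le s$ has held. Theorem~\ref{lin}(a) and induction finish the proof.
\end{proof}

The universal controller works in trials $i=1,2,\dots$, and the plant is never reset. Trial $i$ runs the controller of Lemma~\ref{L7} for $\gamma=2^i$, with its constants $M_i$ and $\lambda_i$. It starts at a time $t_i$ with $x=0$, zero weights, and scale $e^{4M_i}\lambda_i^{t_i}$. We set $t_1=0$. The next trial starts at the first time when the computed control would give $|y(t)|>s(t)$.

\begin{theorem}\label{univ}
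This controller depends only on the dimensions of $u$ and $z$. For every stabilizable and detectable plant \eqref{io} and every initial state, it makes finitely many trials, its weights are bounded, and $\xi$ and $u$ tend to zero exponentially. More precisely, for a plant in $\mathcal O(\gamma)$,
\[
|\xi(t)|+|u(t)|\le\exp(Q-t/Q),\qquad Q=\big(n\gamma\log(3+|\xi(0)|)\big)^c .
\]
\end{theorem}

\begin{proof}
Let $i_*$ be the least integer with $2^{i_*}\ge\max\{\gamma,\log(1+|\xi(0)|)\}$. Replace $\gamma$ by $2^{i_*}$, and write $M=M_{i_*}$ and $\lambda=\lambda_{i_*}$. By construction $M_i$ is a monomial in $n$ and $2^i$, whose degree we may take as high as we wish. In particular $M_{i+1}\ge2M_i$. Put
\[
V(t)=|\xi(0)|+\max_{0\le\tau<t}\lambda^{-\tau}|(z,u)(\tau)| .
\]
By \eqref{observer}, $|\xi(t)|+|z(t)|\le\gamma^c\lambda^tV(t)$.

Consider a trial $i\le i_*$. Throughout it $|y|\le s$. By \eqref{envelope}, we have $|(z,u)(t)|\le e^{6M_i}\lambda^t$, except that the last output of the trial may be larger. That output is bounded by the previous display. Hence
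\[
V(t_{i+1})\le\gamma^c\big(V(t_i)+e^{6M_i}\big).
\]
If trial $i_*$ is reached, it follows that $V(t_{i_*})\le(2\gamma^c)^{i_*}e^{3M}$. Since $i_*=\log_2\gamma$ and $M$ is a high power of $\gamma$,
\[
2\gamma^2M|\xi(t_{i_*})|\le e^{4M}\lambda^{t_{i_*}} .
\]
By Lemma~\ref{L7}, this trial never ends.

So some trial $i\le i_*$ is the last, and $V(t)\le2e^{6M}$ for all $t$. This gives $|\xi(t)|+|u(t)|\le e^{7M}\lambda^t$, which is the stated bound. In the last trial the scaled signals are bounded. The projection bounds $w_c$, so $a(t)$ is bounded, and the leakage then bounds $w_a$.
\end{proof}

Tracking follows from the internal model principle (Francis \& Wonham, 1976). As in Werbos's formulation, the reference model is known. Let $\mathsf S$ be the forward shift. Suppose that the reference satisfies $\chi(\mathsf S)z^*=0$, where $\chi$ is a monic polynomial of degree $k$ with simple roots on the unit circle. Decaying modes of the reference model can be counted as part of the plant.

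\begin{corollary}\label{track}
Generate $u$ by $\chi(\mathsf S)u=u'$, and apply the universal controller with input $u'$ and output $z-z^*$. Suppose that some fixed linear controller stabilizes the loop and achieves $z-z^*\to0$. Then the universal controller achieves $z-z^*\to0$ exponentially, with all signals bounded.
\end{corollary}

\begin{proof}
The plant is stabilizable and detectable. The steady state of the fixed controller gives a solution $(\xi^*,u^*)$ of \eqref{io} with $C\xi^*=z^*$ and $\chi(\mathsf S)u^*=0$. The deviations of the plant and the filter from this solution form a linear system with input $u'$ and output $z-z^*$. It is stabilizable, because $u$ can be assigned freely after $k$ steps. Theorem~\ref{univ} applies to its observable quotient. So $z-z^*$ and $u'$ decay exponentially. The condition on the roots of $\chi$ then bounds $u$, and \eqref{observer} bounds $\xi$.
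\end{proof}

\subsection{The nonlinear problem}

We now use perceptrons of the form
\begin{equation}\label{mlp}
N_h^{-1/2}\sum_{i=1}^{N_h}w_i^{(2)}\tanh\big((\theta_i+w_i^{(1)})\cdot y+b_i+w_i^{(0)}\big),
\end{equation}
with one such sum for each output. All weights $w$ start at zero and are adapted. The next lemma combines the Fourier representation of perceptrons (Irie \& Miyake, 1988; Barron, 1993) with the near-linearity of wide networks (Chizat, Oyallon \& Bach, 2019).

\begin{lemma}\label{L8}
Let $\mathcal G$ be a set of functions on $\mathbb R^k$ that is bounded in $C^{k+8}$ on the ball of radius $2$. There is a constant $C_0$ with the following property. For each $\ep\le1/2$ there is a distribution of $(\theta_i,b_i)$ such that, with probability tending to one as $N_h\to\infty$, the network \eqref{mlp} satisfies Assumption~\ref{A2} for all targets in $\mathcal G$, with $\kappa=C_0\log(1/\ep)$.
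\end{lemma}

\begin{proof}
After a smooth cutoff outside the unit ball, each $g\in\mathcal G$ has the form $g(y)=\int\hat g(\theta)e^{\mathrm i\theta\cdot y}d\theta$, with $\hat g=O((1+|\theta|)^{-k-8})$. Draw $\theta$ with density proportional to $(1+|\theta|)^{-k-7}$. For a parameter $R\ge1$, let $L$ be the least number with $L\ge|\theta|+R$ and $\cos L=0$. Draw $b$ uniformly from $[-L,L]$.

Integration by parts and the Fourier transform of $\operatorname{sech}^2$ give, for $|a|\le|\theta|$,
\[
\mathrm i\int_{-L}^L\tanh(a+b)e^{-\mathrm ib}\,db=\frac{\pi}{\sinh(\pi/2)}\,e^{\mathrm ia}+O(e^{-2R}).
\]
Hence on the unit ball $g(y)=\mathbb E[a_g(\theta,b)\tanh(\theta\cdot y+b)]+O(e^{-2R})$, with real coefficients $a_g=O(R)$. Take $R=2\log(1/\ep)+O(1)$, so that the error is at most $\ep^4/2$.

Use the features $N_h^{-1/2}\tanh(\theta_i\cdot y+b_i)$ and the ideal output weights $N_h^{-1/2}a_g(\theta_i,b_i)$. These weights have norm $O(R)$. The family of integrands is bounded and indexed continuously by a compact set, so the law of large numbers holds uniformly in $g$ and $y$. This gives part (b) of the assumption. Since $\mathbb E|\theta|^6<\infty$, the feature vector has $C^3$ norm $O(1)$ with probability tending to one. Finally, for bounded $w$, the differences in part (a) and their first derivatives are $O(\max_i(1+|\theta_i|)/\sqrt{N_h})$. This tends to zero almost surely.
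\end{proof}

Let $x(t+1)=f(y(t))$, where $f$ is smooth and $f(0)=0$. Let $r=|y|^2$, and let $\mathcal P_0\ni0$ be a finite set of pulses, which need not be small. We suppose that the optimal solution is smooth and nondegenerate along the manoeuvres to be learned. Precisely, there are smooth $J$ and $\pi$, vanishing at $0$, such that:
\begin{itemize}
\item the closed loop under $\pi$ has a stable linearization at $0$, and its responses to $\vartheta p$ tend to $0$ for all $\vartheta\in[0,1]$ and $p\in\mathcal P_0$;
\item near these responses the equations in \eqref{bellman} hold and $\partial_u^2J(x,\pi(x))\succ0$.
\end{itemize}
The plant itself may be unstable. We run the design on the signals $y/s$, with $\mathcal P=\mathcal P_0/\bar s$. The scale follows \eqref{scale}, with $b=0$, up to time $M$. Afterwards $s(t+1)=\min\{\bar s,(1+\mu)s(t)\}$.

\begin{theorem}\label{nonlin}
Fix a sufficiently large $\bar s$. For every sufficiently small $\ep$ there are $M$ and $s(0)>0$ such that the following holds with probability tending to one as the widths of the two perceptrons grow. From every $|x(0)|\le\mu s(0)$, the state and all weights remain bounded. From some time on $s=\bar s$, the plant receives the full pulses $\mathcal P_0$, and
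\[
|u(t)-\bar s\,p(t)-\pi(x(t))|\le\bar s\,\ep^{3/2}.
\]
The scaled critic satisfies the error bound of Theorem~\ref{main}.
\end{theorem}

\begin{proof}
Let $\Theta=\partial f(0)$. Expand \eqref{bellman} at $0$. The first order gives $\partial J(0)=0$, because the closed loop is stable. The second order is the Riccati equation of $\Theta$, and its stabilizing solution is unique. So the functions
\[
f^s(y)=f(sy)/s,\qquad J^s(y)=J(sy)/s^2,\qquad\pi^s(x)=\pi(sx)/s
\]
extend smoothly to $s=0$, where they form the linear-quadratic problem of $\Theta$.

By compactness, there is a constant $C_1$ such that the response to $\vartheta p$ is at most $C_1\vartheta e^{-k/C_1}$, and products of $k$ consecutive Jacobians along it are at most $C_1e^{-k/C_1}$. Hence, for large $\bar s$, the problems $f^s$ with $0\le s\le\bar s$ are $\kappa$-regular for all large $\kappa$. By Lemma~\ref{L6}, so are the linear problems $\beta\Theta$ with $0\le\beta\le1$. Apply Lemma~\ref{L8} to the costs and feedbacks of these two families. For small $\ep$, its value of $\kappa$ is large enough and satisfies \eqref{small}.

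The scaled plant is $\beta(t)f^{s(t)}$, with $\beta(t)=s(t)/s(t+1)$. For $t<M$, regard it as $\beta(t)\Theta$ with a disturbance $O(e^Ms(0))$. For $t\ge M$, regard it as $f^{s(t)}$ with a disturbance $O(\mu)$. These bounds hold on the unit ball. The drift of the resulting sequence of problems is $O(\mu+e^Ms(0))$, and its initial optimal feedback is $O(\mu)$. Choose $M$ large and then $s(0)$ small. Theorem~\ref{main} now applies, by causality.
\end{proof}

\section{Discussion and Conclusions}

We have proved stability and near-optimality for a loop in which the plant, the critic and the action network all evolve at every step.

\begin{itemize}
\item Theorem~\ref{univ} and Corollary~\ref{track} answer Werbos's question for deterministic linear plants. The controller needs no bound on the order, no minimum phase property, no sign of the gain, no stabilizing policy and no model network.
\item Theorem~\ref{lin} gives inverse polynomial margins for drift and unmodelled dynamics, over the whole class $\mathcal S(\gamma)$. The order of the plant matters only through $\gamma$. By Proposition~\ref{lower}, the transient must be exponential in $n$, and the drift margin must shrink at least like $1/n$.
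\item Theorem~\ref{nonlin} gives closed-loop stability and error bounds for perceptrons adapted in all layers. The hidden weights stay close to their initial values, so it does not show an advantage of adapting them.
\end{itemize}

The design uses a probing signal, and the exponents in our bounds are far too large to guide tuning. The nonlinear result is local in the initial state and concerns the probed manoeuvres. Werbos also asked for a stochastic version of his universal controller. Here noise is treated only as a bounded disturbance, and optimality under persistent random noise is not established.

\end{document}
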